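# Choosing the Geometry for Latency and Ordering Bounds Is NP-Hard in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi [1] bounds the Bregman loss of a system with latency and ordering constraints by
$$L\ \ge\ L_{\rm ideal}+g_1+g_2+g_{12}-\Delta_{\rm ncx},$$
and proposes to remove the nonconvexity penalty $\Delta_{\rm ncx}$ by choosing a potential $\Phi$ adapted to the constraints. We prove two lower bounds on this proposal. The penalty vanishes on all instances exactly when $\nabla\Phi$ maps the set of admissible predictions onto a convex set. We show that deciding whether such a $\Phi$ exists is strongly NP-hard for a single polyhedron in $\mathbb R^3$. Hardness persists under the promise that either a polynomially conditioned potential works or none does. We also construct polyhedral discs in $\mathbb R^d$, with $O(d)$ faces and bounded integer vertices, that admit such potentials only with condition number $2^{2^{\Omega(d)}}$.

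**Potentials (convention).** A *potential* is a Legendre function $\Phi$. We write $\mathcal X\subseteq\mathbb R^d$ for the interior of its domain and $D$ for its Bregman divergence. The set $C$ of admissible predictions is a nonempty compact subset of $\mathcal X$.

## 1. Introduction

**Motivation.** The decomposition in [1] attributes excess loss to latency, ordering, and their interaction. For nonconvex constraints it offers several remedies. The one that keeps the full bound is to choose $\Phi$ so that the constraints become convex in the mirror coordinates $\nabla\Phi$. Potentials form an infinite-dimensional family, so one might hope that a suitable one is easy to find, at least in low dimension.

**Scope.** We allow every Legendre potential. Latency is a restriction on information, as in [1]. The ordering constraint requires each prediction to lie in $C$. The case $d=3$ covers probability forecasts of four outcomes.

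**Goal.** We ask how hard it is to tell whether some potential removes the penalty, and how ill-conditioned that potential may have to be.

**Contributions.**

- Recognizing the sets that admit such a potential is *NP-hard in dimension three* (Theorem 1).
- Unconditionally, the obstruction *need not be confined to boundedly many places* on the boundary (Corollary 1).
- The best condition number can be *doubly exponential* in the dimension (Theorem 2).

## 2. Setup: Contexts, Loss, and Constraints

An *instance* consists of a finite probability space of contexts, an ideal prediction $p^\star$ with values in $\mathcal X$, and a partition $\mathcal G$ describing the information that arrives in time. It also fixes, in each context, a nearest point $a\in\arg\min_{c\in C}D(p^\star\Vert c)$.

A predictor $q$ is *feasible* if it is $C$-valued and $\mathcal G$-measurable. Its excess loss is $\mathbb E D(p^\star\Vert q)$. The projection of $a$ onto the $\mathcal G$-measurable predictors is $b=\mathbb E[a\mid\mathcal G]$ [3]. The terms of [1] are therefore
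$$g_2=\mathbb E D(p^\star\Vert a),\qquad g_1=\mathbb E D(a\Vert b),\qquad g_{12}=\min_{q\text{ feasible}}\mathbb E D(b\Vert q).$$
The smallest valid penalty is
$$\Delta=\max\Big\{0,\ g_1+g_2+g_{12}-\min_{q\text{ feasible}}\mathbb E D(p^\star\Vert q)\Big\}.$$
Every feasible predictor loses at least $g_2$, so $\Delta\le g_1+g_{12}$.

**Definition 1 (Convexification).** A potential $\Phi$ *convexifies* $C$ if $\nabla\Phi(C)$ is convex. This is the $\Phi$-geodesic convexity of [1].

**Definition 2 (Condition number).** Let $\kappa_S(\Phi)$ be the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ such that, for all $x,x'\in S$,
$$\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\ge\alpha|x-x'|^2,\qquad |\nabla\Phi(x)-\nabla\Phi(x')|\le\beta|x-x'|.$$
We write $\kappa(\Phi)$ when $S=\mathcal X=\mathbb R^d$.

## 3. Bregman Geometry Preliminaries

We use the three-point identity
$$D(p\Vert q)=D(p\Vert a)+D(a\Vert q)-\langle p-a,\nabla\Phi(q)-\nabla\Phi(a)\rangle. \tag{1}$$
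Part (a) below is the geodesic bound of [1], which rests on the classical Pythagorean theorem [2].

**Proposition 1 (When the penalty vanishes).**

(a) If $\Phi$ convexifies $C$, then $\Delta=0$ in every instance.

(b) Otherwise $\Delta>0$ in some instance with two contexts. If also $\mathcal X=\mathbb R^d$, then $\Delta=g_1+g_{12}>0$ in some such instance.

*Proof.* Put $K=\nabla\Phi(C)$.

(a) The point $\nabla\Phi(a)$ minimizes $\Phi^*(y)-\langle p^\star,y\rangle$ on the convex set $K$. Hence the inner product in (1), with $p=p^\star$, is nonpositive for $q\in C$. For $\mathcal G$-measurable $q$, identity (1) also gives
$$\mathbb E D(a\Vert q)=g_1+\mathbb E D(b\Vert q). \tag{2}$$
Together these prove (a).

(b) The range of $\nabla\Phi$ is convex, so there is $p$ with $\nabla\Phi(p)\in\operatorname{conv}K\setminus K$. Let $a_0$ be a nearest point to $p$. Strict convexity gives $\langle p-a_0,\nabla\Phi(p)-\nabla\Phi(a_0)\rangle>0$. Thus some $q\in C$ satisfies
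$$\gamma:=\langle p-a_0,\nabla\Phi(q)-\nabla\Phi(a_0)\rangle>0.$$
Let $p^\star$ equal $p$ with probability $\tau$ and $q$ otherwise, and let $\mathcal G$ be trivial. Then $b=q+\tau(a_0-q)$, so (2) gives $g_1=\tau D(a_0\Vert q)-o(\tau)$. By (1), the constant predictor $q$ loses $g_1+g_2-\tau\gamma+o(\tau)$. Hence $\Delta>0$ for small $\tau$.

For $\mathcal X=\mathbb R^d$ and compact $C$, Theorem 7.3 of [4] says that $K$ is convex if every point has a unique nearest point in $C$. So some $p$ has two nearest points $a_1\ne a_2$. Take two equally likely contexts with $p^\star=p$, nearest points $a_1$ and $a_2$, and trivial $\mathcal G$. Then $g_1>0$, while the constant predictor $a_1$ loses exactly $g_2$. ∎

**Remark (Ordinary convexity is insufficient).** Theorem 1 of [1] is stated for ordinary convex sets, but it needs the geodesic hypothesis. Under log-loss on three outcomes, a segment of the line $p_3=1/4$ maps to an arc of the curve $e^{y_1}+e^{y_2}=3$. Proposition 1(b) then gives a counterexample.

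Call a family of sets $T_i$ *separated* if there are affine functions $A_i$ with $A_i>A_j$ on $T_i$ whenever $j\ne i$.

**Lemma 1 (Escaping rays).** Let $\Phi$ be differentiable and strictly convex on an open convex set containing $C$, and suppose $\nabla\Phi(C)$ is convex. Then each $X\in\partial C$ is the origin of a ray that meets $C$ only at $X$, and these rays are separated.

*Proof.* The gradient is continuous and injective, so $Y=\nabla\Phi(X)$ is a boundary point of $\nabla\Phi(C)$. Let $u\ne0$ be an outer normal there. If $X'=X+ru\in C$ with $r>0$, then
$$0<\langle\nabla\Phi(X')-Y,X'-X\rangle=r\langle\nabla\Phi(X')-Y,u\rangle\le0,$$
which is impossible.

Let $A_X$ be the affine function tangent to $\Phi$ at $X$. For any other boundary point $X'$ and any $r\ge0$,
$$(A_X-A_{X'})(X+ru)=D(X\Vert X')+r\langle Y-\nabla\Phi(X'),u\rangle>0.\qquad∎$$

**Lemma 2 (Three rays).** Let rays $0,1,2$ in $\mathbb R^3$ have linearly independent directions. Suppose that, for $i=1,2$, rays $0$ and $i$ cross at a point that is the origin of neither. Then no triple of rays with sufficiently close origins and directions is separated.

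*Proof.* Suppose separated triples converge to the given one. Normalize their affine functions so that $A_0=0$ and the coefficient vector of $(A_1,A_2)$ has norm one. A subsequential limit satisfies $A_i\ge A_j$ on ray $i$ for all $i,j$.

Now $A_1\le0$ on ray $0$ and $A_1\ge0$ on ray $1$. So $A_1$ vanishes at their crossing. The crossing is interior to both rays, so $A_1$ vanishes on both. Likewise $A_2$ vanishes on rays $0$ and $2$.

On ray $1$ we have $A_2\le A_1=0$, with equality at the crossing with ray $0$. Thus $A_2$ vanishes on ray $1$ too, and independence gives $A_2\equiv0$. By symmetry $A_1\equiv0$, contradicting the normalization. ∎

Our constructions use the extension theorem of Azagra, Le Gruyer and Mudarra [5]. Let $S\subseteq\mathbb R^d$, and let $f:S\to\mathbb R$ and $G:S\to\mathbb R^d$ satisfy
$$f(Y')-f(Y)-\langle G(Y),Y'-Y\rangle\ \ge\ \frac{|G(Y')-G(Y)|^2}{2M}\qquad(Y,Y'\in S). \tag{3}$$
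Then $f$ extends to a convex function on $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $G$ on $S$.

**Lemma 3 (Sliding along normals).** Let $f_0$ be differentiable and $\eta$-strongly convex on $\mathbb R^d$. Let $G:S\to\mathbb R^d$ be $\Lambda$-Lipschitz, with
$$\langle G(Y)-\nabla f_0(Y),Y'-Y\rangle\le0\qquad(Y,Y'\in S).$$
Then some potential $\Phi$ satisfies $\nabla\Phi(G(Y))=Y$ on $S$ and $\kappa(\Phi)\le1+4(1+\Lambda/\eta)^2$.

*Proof.* For the pair $f_0(Y)-\frac\eta4|Y|^2$ and $G(Y)-\frac\eta2Y$, the left side of (3) is at least $\frac\eta4|Y'-Y|^2$. So (3) holds with $M=2(\Lambda+\eta)^2/\eta$. Extend, add back $\frac\eta4|Y|^2$, and let $\Phi$ be the convex conjugate. ∎

## 4. Main Result: Hardness of Choosing the Potential

**Theorem 1 (Hardness in dimension three).** There is an absolute constant $k_0$ for which the following problem is NP-hard. The input is an integer $N$, written in unary, and a polyhedron $C\subset[-N,N]^3$ that has integer vertices and is homeomorphic to a ball. One must distinguish between two cases:

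- **Yes:** some potential with $\kappa(\Phi)\le N^{k_0}$ convexifies $C$.
- **No:** no potential convexifies $C$.

*Proof.* Lemma 4 reduces planar 3-SAT to selecting disjoint segments in the plane. Section 8.2 turns the segment system into a polyhedron of polynomial size whose vertices have a fixed common denominator. By Lemma 5, any convexifying potential yields a valid selection. By Lemmas 6 and 7, a valid selection yields a convexifying potential with polynomial condition number. Clearing the denominator completes the reduction. ∎

**Remark (Interpretation).** In the Yes case the bound of [1] holds with no penalty. In the No case every potential incurs a penalty. If the potential is finite everywhere, that penalty cancels both the latency term and the interaction term on some instance.

**Remark (Higher dimensions).** Hardness in every fixed dimension $d>3$ follows by using $C\times\{0\}$. A potential for $C$ extends by adding a quadratic in the new coordinates. Conversely, restricting a potential to $\mathbb R^3$ projects the convex gradient image onto a convex set, so Lemma 1 applies to the restriction.

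**Corollary 1 (Nonlocal obstructions).** For every $k$, one can modify a cube in finitely many disjoint places so that no potential convexifies the result, although making any $k$ of the modifications gives a set that can be convexified.

## 5. Extension: Conditioning in Higher Dimensions

**Theorem 2 (Doubly exponential conditioning).** For each $n\ge1$ there is a disc $C\subset\mathbb R^{2n+3}$, made of $5n+7$ triangles with vertex coordinates in $\{-2,-1,0,1\}$, with the following properties. Some potential with finite $\kappa(\Phi)$ convexifies $C$. Every potential that convexifies $C$ satisfies
$$\kappa_C(\Phi)\ \ge\ 2^{2^n-1}.$$

The proof, in Section 8.6, encodes repeated squaring in the cyclic order of the triangles.

## 6. Related Work

**Bregman projections.** Bauschke, Wang, Ye and Yuan [4] relate uniqueness of right projections to convexity of $\nabla\Phi(C)$, and give a nonconvex set with unique projections. The survey [6] describes this line of work. It fixes the potential, which is the unknown in our problem.

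**Optimal transport.** A convexifiable set is the image of a convex set under the Brenier map $\nabla\Phi^*$. The closest geometric obstruction we know is planar. Extending work of Wolfson and Urbas, Chodosh et al. [7] show that a target boundary arc of total curvature below $-\pi$ forces optimal transport from a convex source to be discontinuous, for uniform measures on smooth domains. Explicit smooth maps onto nonconvex targets appear in [8, 9]. Theorem 1 shows that, unless P = NP, no polynomial-time criterion characterizes the convexifiable polyhedra in $\mathbb R^3$.

**Recognizing convexity.** Convexity is NP-hard to recognize for quartic polynomials [10] and for signomials, including in logarithmic coordinates [11]. Those reductions use prescribed coordinates and a growing number of variables. We know of no earlier hardness result for the existence of a convexifying mirror map.

**Borrowed techniques.** Lemma 4 follows the usual pattern of planar satisfiability reductions [12], such as those for map labelling [14]. Lemma 6 uses power diagrams [15]. Forcing doubly exponential scales through repeated squaring follows Goodman, Pollack and Sturmfels [16].

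**Positioning.**

| Line of work | Setting | Conclusion |
|---|---|---|
| Loss decomposition [1] | Convexifying potential supplied | No penalty |
| Transport obstructions [7] | Planar target | Sufficient condition for discontinuity |
| Convexity testing [10, 11] | Prescribed coordinates, growing dimension | NP-hardness |
| This paper | Arbitrary potential, one set in $\mathbb R^3$ | NP-hardness |

## 7. Worked Example: A Cube with Three Pits

Write points of $\mathbb R^3$ as $(x,t)$ with $x\in\mathbb R^2$. Put $\hat x=(x,1)$ and $\operatorname{pr}(x,t)=x/t$. For large $R$, let
$$Q=[-R,R]^2\times[1-2R,1].$$
Given a point $z$, a convex polygon $V$, and a small depth $h>0$, we make a *pit* by removing from $Q$ the open cone
$$\{(1-h)\hat z+r\hat v:\ r>0,\ v\in\operatorname{int}V\}.$$
Its *footprint* on the top face is $z+h(V-z)$. An escaping ray from its apex has direction $\hat v$ for some $v\in V$. The map $\operatorname{pr}$ sends that ray onto the segment $[z,v)$.

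Now make three pits, with $(z,v)$ equal to $(0,0)$, $(-e_1,e_1)$ and $(-e_2,e_2)$, and with $V=v+[-\omega,\omega]^2$. As $h,\omega\to0$, their escaping rays approach three rays through $(0,0,2)$ with independent directions. By Lemmas 1 and 2, no potential convexifies this body when $h$ and $\omega$ are small.

The central pit thus forbids two segments to cross over it. The reduction places such a pit at every crossing, and lets each of the other pits choose among two or three segments.

## 8. Proof Details

### 8.1 A planar selection problem

A *segment system* has finitely many points called *pivots*. Each pivot $z$ has two or three *candidates* $[z,v]$, whose *tips* $v$ lie on a line not through $z$. Candidates with different pivots are either disjoint or cross transversally at interior points. Crossing points are called *pins*, and each lies on exactly two candidates. A *valid selection* chooses one candidate per pivot so that the chosen segments are pairwise disjoint.

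**Lemma 4.** Deciding whether a valid selection exists is NP-hard, even for systems with the following properties, where $c_0>0$ is an absolute constant.

- **(S1)** Coordinates are polynomially bounded and have a fixed common denominator. Distinct points among the pivots and pins are at least $c_0$ apart.
- **(S2)** Each candidate $s$ has a disc of radius at most $2$ that contains the $c_0$-neighborhood of $s$. This disc is at distance at least $c_0$ from every candidate and pin disjoint from $s$.
- **(S3)** Up to translation, each pivot with its candidates and their pins belongs to a fixed finite list. So does each pin with its two candidates.

*Proof.* **The formula.** Start with planar 3-SAT [12]. Eliminate unit clauses and variables that occur only once. Replace each variable by one copy per occurrence, and join the copies by a cycle of implications in their planar order. The incidence graph remains planar. Each clause now has two or three literals. Each variable occurs twice with one sign and once with the other.

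Draw this graph with lattice paths on a grid of polynomial size [13]. The edges at a vertex of degree three form a T, with two opposite *arms* and a *stem*.

We can make the stem at each variable correspond to its minority sign. Scale the drawing by $3$. Where needed, replace the first unit edge of an arm by the other three sides of the unit square on the side away from the stem. The other arm then becomes the stem. Finally, scale by $10$.

**The segments.** Lattice points of the drawing with odd coordinate sum are pivots. Call the others *sites*. Each unit edge is a candidate from a pivot to a site. At a T, use coordinates with the vertex at the origin and the stem pointing up. For a small constant $\sigma>0$, make three changes.

1. At a clause of degree three, delete the four edges and two pivots between $(-2,0)$ and $(2,0)$. Add a pivot $(0,-1)$ with tips $(-2,0)$, $(0,0)$ and $(2,0)$.
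2. At a variable, let the candidates from $(1,0)$, $(-1,0)$ and $(0,1)$ end at $(0,\sigma)$, $(0,-\sigma)$ and $(0,-\sigma)$, respectively.
3. Move all other sites by $(2\sigma,2\sigma)$.

No two candidates that meet are now collinear. At a variable, the stem meets both arms, and the arms are disjoint.

**The discs.** Give each candidate of length close to one the closed disc having it as a diameter. Give the two long candidates at a clause the discs with centers $(\pm\frac54,-1)$ and radius slightly above $\frac54$.

At $\sigma=0$, each disc misses every candidate disjoint from its own. This persists for small $\sigma$. The only newly disjoint pairs are the two arms at a variable. The disc of the right arm is
$$x_1(x_1-1)+x_2(x_2-\sigma)\le0.$$
It misses the left arm, on which $x_1,x_2\le0$ and $x\ne0$. The other case is symmetric.

Three candidates meet pairwise only if they share a pivot. Hence a meeting point of two candidates with different pivots, if it is not on $s$, lies on a candidate disjoint from $s$. The disc of $s$ therefore misses it.

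Now lengthen all candidates about their pivots by a common factor slightly above one, and enlarge the discs slightly. Meetings between candidates with different pivots become transversal crossings. Only finitely many local patterns occur, so all parameters can be fixed rationals. This gives (S1)–(S3).

**The equivalence.** Each edge of the incidence graph has become a *wire*, a path with one more pivot than inner sites. Any valid selection therefore uses at least one of the two end candidates of each wire.

Declare a literal true when the variable end of its wire is used. This is consistent, because the stem crosses both arms. Assign any remaining variables arbitrarily. At every clause, some wire does not use its clause end. For two literals this holds because the end candidates cross. For three it holds because the clause pivot blocks one of them. That wire uses its variable end, so the clause is satisfied.

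Conversely, take a satisfying assignment. In wires of true literals, select the candidates pointing toward the variable. In the other wires, select those pointing toward the clause. Let each clause pivot point to a true literal. This selection is valid. ∎

### 8.2 The polyhedron

Take a system from Lemma 4 and a polynomially bounded integer $R$ such that the system lies in $[-R/10,R/10]^2$. Fix rational constants
$$1\gg\omega\gg\delta\gg h>0,$$
each sufficiently small in terms of $c_0$ and the preceding ones.

Every smallness condition below concerns one pivot or one pin. Translating the plane by $z$ corresponds to the shear $(x,t)\mapsto(x+tz,t)$, which respects the construction of pits and needles below and preserves separation. By (S3), the constants can therefore be chosen independently of the formula.

For consecutive tips $v,v'$ of a pivot $z$, use coordinates $(r,\theta)$ on the sector between them:
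$$z+r\big((1-\theta)(v-z)+\theta(v'-z)\big),\qquad r\ge0,\quad 0\le\theta\le1.$$
Obtain $C$ from the cube $Q$ of Section 7 as follows.

1. At each pin $w$, make a pit of depth $h$ with $V=w+[-\omega,\omega]^2$.
2. At each pivot, make a pit of depth $h$ whose polygon $V$ is the trapezoid $1\le r\le1+\omega$, taken over its one or two sectors.
3. In each sector, attach a *needle* $\operatorname{conv}(\hat U\cup\{2\hat c\})$. Its footprint is the trapezoid
$$U=\{\delta\le r\le2\delta,\ \omega\le\theta\le1-\omega\},$$
and $c$ is the point with coordinates $(\frac32\delta,\frac12)$.

We call pits and needles *features*. They are pyramids based on the top face, and their images under $\operatorname{pr}$ are pairwise disjoint. Thus $C$ is a polyhedral ball.

### 8.3 From a potential to a selection

**Lemma 5.** If some potential convexifies $C$, then a valid selection exists.

*Proof.* Take the rays of Lemma 1 from all pit apexes. Consider the ray at a pivot $z$, with direction $\hat v$. We claim that the $\theta$-coordinate of $v$ lies outside $[2\omega,1-2\omega]$.

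Suppose otherwise. Some point of the ray projects to the point with coordinates $(\frac32\delta,\theta)$. This projection equals $z+\mu(v-z)$ with $\delta\le\mu\le2\delta$. The point of the ray has height
$$\frac{1-h}{1-\mu}=1+s,\qquad 0<s\le3\delta.$$
The section of the needle at that height projects to $c+\frac{1-s}{1+s}(U-c)$.

After scaling about $z$ by $1/\delta$, the trapezoid $U$ is fixed. The points with $r=\frac32\delta$ and $2\omega\le\theta\le1-2\omega$ then form a fixed compact subset of its interior. So for small $\delta$ the ray hits the needle, contradicting Lemma 1.

It follows that $v$ is within $O(\omega)$ of a tip. Select the corresponding candidate.

Suppose that two selected candidates $[z_1,v_1]$ and $[z_2,v_2]$ cross at a pin $w$. Consider the rays
$$\hat w+r\hat w,\qquad \hat z_1+r\hat v_1,\qquad \hat z_2+r\hat v_2\qquad(r\ge0).$$
Write $w=(1-\mu_i)z_i+\mu_iv_i$ with $0<\mu_i<1$. The first ray crosses the other two at the interior points $\hat w/(1-\mu_i)$. The directions are independent because $w,v_1,v_2$ are not collinear.

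After the shear that moves $w$ to the origin, the three escaping rays have origins and directions within $O(\omega)$ of these. They are separated by Lemma 1, which contradicts Lemma 2. ∎

### 8.4 From a selection to a potential

Fix a valid selection. Give each feature $i$, with footprint $U_i$, a point $v_i$ as follows.

- For a needle, take $v_i=c$.
- For the pit at a pin $w$, take $v_i=w$.
- For the pit at a pivot, use a sector in which the selected candidate is $\theta=0$. Take the point with coordinates $(1+\frac\omega2,\frac\omega2)$.

In each case, the line through the apex in direction $\hat v_i$ meets the top face in the interior of the footprint. Put
$$W_i=\hat U_i-3h\hat v_i,\qquad T_i=\operatorname{conv}\big(\{v_i\}\cup\operatorname{pr}(W_i)\big).$$
We call the planar set $T_i$ the *shadow* of the feature.

**Lemma 6.** There are affine functions $\ell_i$, with coefficients $O(R^2)$, such that $\ell_i-\ell_j\ge1$ on $T_i$ for all $j\ne i$.

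*Proof.* Partition the features into clusters. The cluster of a selected candidate contains the pit and needles of its pivot, and the pits of the pins on that candidate. Each remaining pin forms a cluster by itself.

**Within a cluster.** Suppose a line strictly splits a finite family of compact sets into two separated subfamilies. Then the whole family is separated. To see this, add to the functions of one side a large multiple of an affine function that vanishes on the line and is positive on that side.

As $h\to0$, the shadows in the cluster of a candidate tend to a segment $[z,v_i]$, at most two trapezoids, and at most two pins. They lie in a sector at $z$ of angle less than $\pi$. The line through the segment misses the trapezoids and pins, so two nearby parallel lines split off the segment. Lines through $z$ split the trapezoids from each other and from the pins. One more line splits the two pins.

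The limiting family is therefore separated. For small $h$, the same affine functions, call them $m_i$, separate the actual shadows. By (S3), we may take them from a fixed finite list up to translation, with a uniform positive margin. For a singleton cluster take $m_i=0$.

**Between clusters.** Give the cluster of a candidate its disc from (S2). Give a singleton pin the disc of radius $c_0/4$ centered at it. All shadows of a cluster lie within $c_0/4$ of its candidate or pin. So they lie in their own disc, at distance at least $c_0/2$ from every other cluster's disc.

For a disc $B$ with center $o_B$ and radius $r_B$, let $\pi_B(x)=|x-o_B|^2-r_B^2$. For a feature $i$ whose cluster has disc $B$, define the affine function
$$\ell_i(x)=|x|^2-\pi_B(x)+\mu\, m_i(x).$$
Let $x\in T_i$, and let $j$ belong to another cluster, with disc $B'$. For an absolute constant $c_1>0$,
$$\pi_{B'}(x)-\pi_B(x)\ge c_1(1+|x-o_{B'}|),\qquad |m_i(x)-m_j(x)|=O(1+|x-o_{B'}|).$$
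A small constant $\mu>0$ therefore gives a uniform positive margin both within and between clusters. Rescale to make it one. ∎

**Lemma 7.** Some potential with $\kappa(\Phi)\le R^{O(1)}$ convexifies $C$.

*Proof.* Define $Y_i\in\mathbb R^3$ by $\langle Y_i,\hat x\rangle=\ell_i(x)$. Put $u_i=\hat v_i/|\hat v_i|$ and $Q_0=(1-2h)Q$. The set $W_i$ lies at height $1-3h$. By Lemma 6, there is $\rho\ge R^{-O(1)}$ such that, for all $j\ne i$:

- $\langle Y_i-Y_j,u_i\rangle\ge4\rho$;
- the closed $\rho$-neighborhood of $W_i$ lies in $Q_0$, and $\langle Y_i-Y_j,X\rangle\ge0$ on it.

**The convex image.** Let $K$ be the closed $\rho$-neighborhood of the convex set
$$P=\Big\{Y:\ |Y|\le\max_j|Y_j|+2\rho,\quad\langle Y-Y_j,u_j\rangle\le-\rho\text{ for all }j\Big\}.$$
Its outer unit normal $\nu$ is $1/\rho$-Lipschitz. The set $P$ contains $Y_i-\rho u_i+\xi$ whenever $\xi\perp u_i$ and $|\xi|\le\rho$. So within distance $\rho$ of $Y_i$, the body $K$ coincides with the half-space $\langle Y-Y_i,u_i\rangle\le0$. In particular,
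$$\nu(Y)=u_i\qquad\text{if }Y\in\partial K\text{ and }|Y-Y_i|<\rho. \tag{4}$$

**A preliminary function.** Define
$$\psi(Y)=\max_{X\in Q_0}\Big(\langle X,Y\rangle-\max_j\langle X,Y_j\rangle\Big).$$
This function is convex, its subgradients lie in $Q_0$, and $\psi(Y_i)=0$. For $W\in W_i$, maximizing only over the ball of radius $\rho$ around $W$ gives
$$\psi(Y)\ge\langle W,Y-Y_i\rangle+\rho|Y-Y_i|.$$
Each $X\in\hat U_i$ has the form $W+3h\hat v_i$, and $\langle\hat v_i,Y-Y_i\rangle\le0$ on $K$. Therefore
$$\psi(Y)-\langle X,Y\rangle\ \ge\ \psi(Y_i)-\langle X,Y_i\rangle+\rho|Y-Y_i|\qquad(X\in\hat U_i,\ Y\in K). \tag{5}$$

Mollify $\psi$ at scale $\eta$ and add $\frac\eta2|Y|^2$, obtaining an $\eta$-strongly convex function $f_0$. The function $\psi$ is $O(R)$-Lipschitz, and $K$ lies in a ball of radius $O(R^2)$ about the origin. We can therefore choose $\eta\ge R^{-O(1)}$ so that
$$|f_0-\psi|<\rho^2/2\ \text{ on }K,\qquad \nabla f_0(K)\subset(1-h)Q. \tag{6}$$
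The gradient of $f_0$ is $R^{O(1)}$-Lipschitz.

**Following normals to the cube.** For $Y\in\partial K$, let $E(Y)$ be the point where the ray $\nabla f_0(Y)+r\nu(Y)$ leaves $Q$. The reciprocal of its exit time is
$$\max_{\mathcal F}\frac{\langle n_{\mathcal F},\nu(Y)\rangle}{\operatorname{dist}(\nabla f_0(Y),\mathcal F)},$$
where $\mathcal F$ ranges over the six faces and $n_{\mathcal F}$ is the outer unit normal. The denominators are at least $h$, and the exit time is $O(R)$. Thus $E$ is $R^{O(1)}$-Lipschitz.

Fix $X\in\partial Q$. By (6), $X\notin\nabla f_0(K)$. First-order optimality then shows that $Y$ minimizes $f_0-\langle X,\cdot\rangle$ on $K$ exactly when $Y\in\partial K$ and $E(Y)=X$. Hence $E$ is a bijection onto $\partial Q$.

If $X\in\hat U_i$, then (5) and (6) put the minimizer at distance less than $\rho$ from $Y_i$. By (4),
$$E(Y)\in\hat U_i\quad\Longrightarrow\quad\nu(Y)=u_i. \tag{7}$$

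**Sliding to the polyhedron.** Define $F:\partial Q\to\partial C$ by moving each point of $\hat U_i$ parallel to $u_i$ onto the lateral surface of feature $i$, and fixing all other points. The apex of each feature projects along $u_i$ into the interior of its base. So $F$ is a piecewise affine homeomorphism, and by (S3) it is $R^{O(1)}$-Lipschitz.

Put $G=F\circ E$. We claim that $G(Y)-\nabla f_0(Y)$ is a nonnegative multiple of $\nu(Y)$. This is immediate when $E(Y)$ is outside the footprints. Otherwise (7) shows that it is a multiple of $u_i=\nu(Y)$. The multiple is nonnegative because $G(Y)$ has height at least $1-h$, while $\nabla f_0(Y)$ has height at most $1-h$.

Lemma 3, with $S=\partial K$, gives a potential with $\kappa(\Phi)\le R^{O(1)}$ and $\nabla\Phi(\partial C)=\partial K$. Its gradient is a homeomorphism of $\mathbb R^3$. Thus $\nabla\Phi(C)$ is compact, has nonempty interior, and has boundary $\partial K$. It must equal $K$. ∎

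### 8.5 Proof of Corollary 1

Start from an unsatisfiable formula. Enlarge its grid drawing until every wire has more than $k$ pivots. By Lemma 5, the resulting polyhedron cannot be convexified. Count each pit, together with its needles if it has any, as one modification.

If only $k$ modifications are kept, every wire has a missing pivot. Point the remaining pivots of that wire toward it. No end candidate is used, so any remaining clause pivot can choose freely. The proofs of Lemmas 6 and 7 need only a disjoint selection for the pivots that are present. They therefore give a convexifying potential. ∎

### 8.6 Proof of Theorem 2

**Construction.** Name the standard basis vectors $e_1,e_2,\mathbf a_0,\dots,\mathbf a_n,\mathbf b_0,\dots,\mathbf b_{n-1}$. Consider the following $5n+7$ vectors:
$$\pm e_1,\quad\pm e_2,\quad e_1+e_2,\quad e_2-2\mathbf a_0,\quad\mathbf a_k\quad(0\le k\le n),$$
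$$e_1+\mathbf a_k,\quad\mathbf b_k,\quad\mathbf a_k-\mathbf b_k,\quad\mathbf b_k-\mathbf a_{k+1}\quad(0\le k<n).$$
Impose these conditions on a linear map $J:\mathbb R^{2n+3}\to\mathbb R^2$ with $Je_1=(1,0)$ and $Je_2=(0,1)$.

1. The images of $\mathbf a_k$, $\mathbf b_k$, $\mathbf a_k-\mathbf b_k$ and $\mathbf b_k-\mathbf a_{k+1}$ lie in the open first quadrant.
2. The image of $e_2-2\mathbf a_0$ lies in the open second quadrant.
3. The slope of $J\mathbf a_k$ exceeds that of $J(e_1+e_2)$.
4. The slope of $J\mathbf b_k$ is less than that of $J(e_1+\mathbf a_k)$.

These conditions depend only on the cyclic order of the directions of the listed images. They can be met by choosing $J\mathbf a_0,J\mathbf b_0,J\mathbf a_1,\dots$ successively, each short enough and with a suitable slope. The conditions are open, so a generic solution $J_0$ gives distinct directions to all listed vectors.

List the vectors as $w_1,\dots,w_{5n+7}$ in the cyclic order given by $J_0$, and set
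$$C=\bigcup_j\operatorname{conv}\{0,w_j,w_{j+1}\},$$
with cyclic indices. Then $J_0$ maps $C$ homeomorphically onto a polygon $B$ with a positive Lipschitz radial function $\varrho$.

**Existence.** Apply Lemma 3 on the unit circle, with $G(Y)=\varrho(Y)Y$ and $f_0(Y)=\frac12(\min\varrho)|Y|^2$. This gives a potential $\Phi_1$ whose gradient maps $B$ onto the unit disc.

Invertible linear changes of coordinates preserve convexifiability with finite condition number. We may therefore assume that $C$ is the graph of a Lipschitz map $\zeta$ over $B$. Apply Lemma 3 again with
$$S=\{(Y,0):|Y|\le1\},\qquad f_0(Y,Z)=\Phi_1^*(Y)+\tfrac12|Z|^2,$$
$$G(Y,0)=\big(\nabla\Phi_1^*(Y),\,\zeta(\nabla\Phi_1^*(Y))\big).$$
Here $G-\nabla f_0$ is orthogonal to $S$, and $G(S)=C$. The resulting potential convexifies $C$ and has finite condition number.

**Lower bound.** Return to the original coordinates, and let $\Phi$ convexify $C$. The convex set $\nabla\Phi(C)$ is homeomorphic to a disc, so its affine hull is a plane. Let $\Pi$ be the orthogonal projection onto the parallel linear plane. For distinct $x,x'\in C$,
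$$0<\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle=\langle\nabla\Phi(x)-\nabla\Phi(x'),\Pi(x-x')\rangle. \tag{8}$$
Hence $\Pi$ is injective on $C$.

The disc $C$ is a cone over its boundary polygon. So $x\mapsto\Pi x/|\Pi x|$ is injective on that polygon, and is therefore a homeomorphism onto the circle. In particular, $\Pi e_1$ and $\Pi e_2$ are independent. Let $J$ be the map $\Pi$ written in this basis. It gives the same cyclic order as $J_0$, with the orientation fixed by $e_1,e_2,-e_1$. Thus $J$ satisfies conditions 1–4.

Write $J\mathbf a_k=(s_k,t_k)$ and $J\mathbf b_k=(s'_k,t'_k)$. The conditions give $t_0<\frac12$ and
$$t_{k+1}<t'_k<\frac{s'_kt_k}{1+s_k}<s_kt_k<t_k^2.$$
Consequently
$$|\Pi\mathbf a_n|\le s_n+t_n<2^{1-2^n}.$$
Take $x=\mathbf a_n$ and $x'=0$ in (8). Any constants in Definition 2 then satisfy $\alpha\le\beta|\Pi\mathbf a_n|$, which proves the bound. ∎

## 9. Discussion and Limitations

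Theorem 1 is a worst-case statement. It does not affect the standard examples of [1], where a suitable potential is known in advance. It does show that closeness to a convex set is no help: the hard polyhedra lie within Hausdorff distance $1$ of a cube of side $2R$, and $R$ may be increased freely.

We do not prove that the recognition problem belongs to NP, or even that it is decidable. The reduction needs three dimensions and says nothing about the plane. Our sets have corners, and the potentials we construct have Lipschitz gradients but need not be twice differentiable. We do not know whether doubly exponential conditioning can be forced by one set in a fixed dimension.

## 10. Conclusion

A change of potential removes the nonconvexity penalty exactly when it convexifies the admissible predictions. Unless P = NP, no polynomial-time procedure can decide whether such a change exists, even for forecasts of four outcomes. In higher dimensions, every potential that works may have doubly exponential condition number.

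**Keywords.** Bregman divergence; mirror map; geodesic convexity; latency; NP-hardness; condition number.
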